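# HOW MUCH RANK DOES PRETRAINING NEED? SHARP SAMPLE AND COMPUTE LAWS FOR NATIVE LOW-RANK TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorizing a layer makes each training sample cheaper, but it also limits what backpropagation reveals about the data. Stationarity guarantees for low-rank optimizers do not measure this second effect. We determine it for the problem of learning one hidden feature in $d$ dimensions, a Gaussian single-index model with generative exponent $k\ge3$. Under a Gaussian model of mini-batch noise, one-pass training at rank $r$ needs $\Theta(d^{k-1}/r^{k/2-1})$ samples for every $1\le r\le d$. The lower bound holds for every optimizer, with unlimited memory, computation, and adaptivity. It extends to arbitrary rank schedules, where $r$ is replaced by an explicit power mean of the ranks. Equal-angle Grassmann steps attain the bound, also with ordinary mini-batches. These results identify the compute-optimal schedule. Rank one is optimal for $k=3$, all ranks tie for $k=4$, and dense training is optimal for even $k\ge6$. For odd $k\ge5$, a short dense warm-up followed by rank-one training is optimal and beats every fixed rank by a polynomial factor.

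## 1 INTRODUCTION

Native low-rank pretraining keeps weight matrices factorized from the first step to the last (Mo et al., 2025; Janson et al., 2026). The PLUM optimizer (Anonymous, 2027) does so with an orthonormal basis and a coefficient matrix. Its authors observe that Muon's matrix sign rotates all principal directions of the basis through one angle, and they report better perplexity than dense Muon at equal FLOPs. Other low-rank methods rely on a dense warm-up (Wang et al., 2021; Lialin et al., 2024). Behind these experiments is a common question: when does low rank save compute, once the data it consumes are counted?

The factorization restricts the gradient as well as the weight. If a network reads $x\in\mathbb R^d$ through $W=YU^\top$ with $U\in\mathbb R^{d\times r}$, then

$$\nabla_U\ell=x\,\phi(U^\top x,y)^\top \tag{1}$$

for some function $\phi$. Outside $\mathrm{col}(U)$, this gradient is linear in $x$. A feature that is easy to represent at rank one may therefore be hard to find at rank one. Stationarity rates, including the $O(T^{-1/4})$ rate proved for PLUM, cannot detect this difficulty, because a subspace that has found nothing is already nearly stationary.

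We study the question in the Gaussian single-index model, whose difficulty is described by an integer $k$ (Damian et al., 2024). Two sample sizes are well known. Online SGD on one neuron uses about $d^{k-1}$ samples, and the best known efficient algorithms use $d^{k/2}$. We prove that rank determines the entire range between them. Suppose $n$ samples are processed at ranks $r_1,\dots,r_n$. Then learning requires

$$n\gtrsim n_*(\bar r):=\frac{d^{k-1}}{\bar r^{\,k/2-1}},\qquad \bar r=\Big(\frac1n\sum_{t=1}^n r_t^{\,p}\Big)^{1/p},\qquad p=\Big\lfloor\frac{k-1}2\Big\rfloor, \tag{2}$$

and this bound is attained for every $\bar r\in[1,d]$.

Counting the information in the gradients does not give (2). Near the threshold, the optimizer can collect order $\bar r$ nats about the feature, while order $\sqrt{\bar r}$ nats concentrated on one direction would suffice to learn it. Our proof shows that most of this information can be reproduced from one spiked random matrix whose signal is too weak to recover. The rest amounts to a small multiple of $\sqrt{\bar r}$ nats, after we disclose a few directions that the optimizer has probed heavily.

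The paper makes three contributions.

- We prove the lower bound (2) for all optimizers, losses, factorizations, batch sizes, and adaptive rank schedules. It loses no logarithms and uses no hardness conjecture. At $r=d$ it gives an $\Omega(d^{k/2})$ bound for dense networks.
- We match the bound up to constants, using PLUM's basis step with a radial head.
- We determine the least training compute under every cap on the rank, and show exactly when a high-rank warm-up improves its order.

## 2 RELATED WORK

**Low-rank pretraining and rank requirements.** LORO (Mo et al., 2025), Spectron (Janson et al., 2026), and PLUM (Anonymous, 2027) design optimizers for factorized weights and compare them with dense training experimentally. For strongly convex losses, Liu & Barber (2018) and Zhang (2022) bound the rank needed by thresholding and by local search in terms of the condition number. Our question concerns the data needed to discover a feature, and our lower bound is not tied to an algorithm.

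**Learning single-index models.** Ben Arous et al. (2021) obtain the $d^{k-1}$ rate of online SGD, up to logarithms, with $k$ the information exponent. Damian et al. (2023) reach $d^{k/2}$ by smoothing the loss. Damian et al. (2024) introduce the generative exponent and match a partial-trace estimator with statistical-query and low-degree lower bounds. Chen et al. (2026) attain this tradeoff with gradient-trained networks. Our radial head computes a partial trace inside the current subspace. That idea comes from tensor PCA (Hopkins et al., 2016; Anandkumar et al., 2017), and Joshi et al. (2025) explain the related role of the input norm.

**Lower bounds for gradient methods.** Statistical-query bounds allow adversarial errors, which can overstate the difficulty of a problem with random noise (Dudeja & Hsu, 2021). Abbe & Boix-Adserà (2022) treat gradient descent with injected noise, and Dudeja & Hsu (2022) treat algorithms with bounded memory. The closest work is Barzilai & Shamir (2026). For plain SGD with a first layer of width $r\lesssim\sqrt d$, their alignment argument gives a bound of order $(d/r)^{k-1}$ in the information exponent, up to logarithmic and conditioning factors. They handle the true sampling noise of one optimizer. We use a Gaussian noise model, and obtain the sharp rate for every optimizer and every rank.

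**Proof techniques.** We use Latała's (2006) moment bound for Gaussian polynomials, in the form given by Adamczak & Wolff (2015). Truncated likelihood ratios for adaptive queries appear in Simchowitz et al. (2018). Disclosing heavy directions is inspired by the clean-up step of Girish et al. (2023).

## 3 METHOD

We first describe the training model and then construct the algorithm that attains (2). We write $|v|$ for the Euclidean norm and $\mathrm{St}(d,r)$ for the $d\times r$ matrices with orthonormal columns.

### 3.1 Learning a feature through a factorized layer

Let $x\sim N(0,I_d)$. The label $y$ depends on $x$ only through $\langle w,x\rangle$, where $w$ is an unknown unit vector. The label channel is known and does not depend on $d$. Write $\mathsf P_w$ for the law of $(x,y)$ and $\mathsf P_0$ for the product of its marginals. With $\mathrm{He}_j$ the monic Hermite polynomials, define

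$$\zeta_j(y)=\mathbb E\big[\mathrm{He}_j(\langle w,x\rangle)\mid y\big]/\sqrt{j!},\qquad \lambda_j=\|\zeta_j\|_{L^2}\le1 .$$

The *generative exponent* is $k=\min\{j\ge1:\lambda_j>0\}$.

At each step, a *learner* chooses a rank $r\in\{1,\dots,d\}$, a matrix $U\in\mathbb R^{d\times r}$, further parameters $\theta$, a loss $\ell(\theta,U^\top x,y)$, and a batch size $b$. It spends $b$ fresh samples and receives an estimate of the mean of

$$g(x,y)=\nabla_{(U,\theta)}\,\ell(\theta,U^\top x,y).$$

All choices may depend arbitrarily on earlier estimates. The learner finally returns a unit vector $\hat w$.

We require $\dim\theta\le\kappa rd$ for a fixed $\kappa$. This accommodates the factor $Y$ and a bounded number of further rank-$r$ layers of width $O(d)$. Frozen parameters after the first layer are unrestricted. If several layers read the input, $r$ is their total rank. Dense training is the case $r=d$.

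### 3.2 Radial heads and equal-angle steps

Let $\psi(y)\in\{\pm1\}$ be the sign of $\zeta_k(y)$, and put $\mu=\sqrt{k!}\,\mathbb E|\zeta_k|>0$. For even $j$, let $\varphi_j(z)$ be the degree-$j$ Hermite component of $|z|^j$ on $\mathbb R^r$. This is a polynomial in $|z|^2$. For $r=1$, let $\varphi_j=\mathrm{He}_j$ for all $j$. When $k$ is even or $r=1$, we use the loss

$$\ell=-\psi(y)\,\varphi_k(U^\top x)/\sigma,\qquad U\in\mathrm{St}(d,r), \tag{3}$$

where $\mathbb E[\nabla\varphi_k\nabla\varphi_k^\top]=\sigma^2I_r$. With $a=U^\top w$, Appendix D shows that

$$-\mathbb E_w\nabla_U\ell=\frac{k\mu}{\sigma}|a|^{k-2}\,wa^\top,\qquad \sigma^2\le Cr^{k/2-1}, \tag{4}$$

provided $a>0$ if $k$ is odd. A random basis has $|a|^2\approx r/d$, so the factor $|a|^{k-2}/\sigma$ grows with the rank.

Given a gradient estimate $\widehat G$, we apply the basis step of Anonymous (2027) with the exact matrix sign, no momentum, and angle $\pi/4$:

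$$U\leftarrow\frac{U-\mathrm{msign}\big((I-UU^\top)\widehat G\big)}{\sqrt2},\qquad \mathrm{msign}(G)=G(G^\top G)^{-1/2}. \tag{5}$$

### 3.3 Scheduling the rank

Algorithm 1 takes a rank cap $R$ and a target $\bar r\in[1,R]$. The constants $c_0,c_1,\bar\rho$ are small and $K$ is large. Batch sizes are rounded up. If $R>c_0d$, we replace $R$ by $\lfloor c_0d\rfloor$ and cap $\bar r$ accordingly, which affects only constants.

**Algorithm 1** Feature learning with a rank schedule

> **Align**$(U,\rho)$, for $U$ of rank $r$: while $\rho\le\bar\rho$, apply (5) to the loss (3) with batch size $Kd\,r^{k/2-1}\rho^{-2(k-2)}$, and double $\rho$. Return $U$.
>
> **If $k$ is even:**
> 1. Draw $U$ uniformly from $\mathrm{St}(d,R)$ and set $U\leftarrow\mathrm{Align}(U,c_1\sqrt{R/d})$.
> 2. Set $U\leftarrow(U+Q)/\sqrt2$, where $Q$ is a uniformly random frame orthogonal to $U$.
> 3. Let $v$ be the top left singular vector of $(I-UU^\top)\widehat G$, with batch size $KdR^{k/2-1}$.
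>
> **If $k$ is odd:**
> 1. Draw $V$ uniformly from $\mathrm{St}(d,\max\{1,R-1\})$.
> 2. Let $v$ be the normalized average of $\psi(y)\varphi_{k-1}(V^\top x)\,x$, with batch size $K\sqrt{\bar r}\,d^{k-1}/R^p$.
> 3. Set $v\leftarrow\mathrm{Align}(v,\bar r^{1/4}/\sqrt d)$.
>
> **Return** the normalized gradient of (3) at $U=v$, with batch size $Kd$.

The average in the odd case is a legal query. It is the gradient of $\psi(y)\langle v',x\rangle\varphi_{k-1}(V^\top x)$ in an extra column $v'$. For $R=1$, it is the gradient of $\psi(y)\mathrm{He}_k(V^\top x)/k$.

## 4 THEORETICAL ANALYSIS

**Assumption 1** (Label channel)**.** *The generative exponent satisfies $k\ge3$, and $d\mathsf P_w/d\mathsf P_0\in L^2(\mathsf P_0)$.*

The second condition holds whenever $y$ takes finitely many values. Every $k$ occurs with binary labels: take $\mathbb E[y\mid\langle w,x\rangle=z]$ to be a bounded function orthogonal to $\mathrm{He}_1,\dots,\mathrm{He}_{k-1}$ but not to $\mathrm{He}_k$.

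**Assumption 2** (Gaussian mini-batch noise)**.** *The sample gradient $g$ belongs to $L^2(\mathsf P_0)$. A batch of size $b$ returns $\mathbb E_wg+b^{-1/2}\xi$, where $\xi\sim N(0,\mathrm{Cov}_{\mathsf P_0}g)$ is drawn afresh.*

This is a central-limit idealization. The noise is anisotropic and changes with the network, but its covariance is computed under $\mathsf P_0$ and so does not depend on $w$. A lower bound for all optimizers needs some such restriction. An exact single-sample gradient (1) can disclose the sample, and $O(d)$ disclosed samples identify $w$ by exhaustive search (Damian et al., 2024).

Constants below depend only on $\kappa$ and the label channel, and $d$ is sufficiently large. We write $r_t$ for the rank at which sample $t$ is processed.

**Theorem 1** (Every optimizer and every schedule)**.** *Under Assumptions 1–2, there are constants $c,C>0$ with the following property. Let $\bar r\in[1,d]$ and $n\le c\,n_*(\bar r)$. Suppose a learner always uses at most $n$ samples and always satisfies $\sum_tr_t^p\le n\bar r^{\,p}$. If $w$ is uniform on the sphere, then*

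$$\mathbb P\Big(\langle\hat w,w\rangle^2\le\frac{C\sqrt{\bar r}}{d}\Big)\ge1-e^{-8\sqrt{\bar r}}.$$

Appendices A–C give the proof. In the spiked tensor model, gradient noise is exactly Gaussian and no idealization is needed.

**Corollary 1** (Exact mini-batches in tensor PCA)**.** *Let $k\ge3$, and let the samples be $\mathcal T=w^{\otimes k}+\mathcal Z$, where $\mathcal Z$ has independent standard Gaussian entries. Suppose the learner receives exact mini-batch gradients of $\frac12\|U^{\otimes k}\mathcal C(\theta)-\mathcal T\|_F^2$, with any batch sizes and any core tensor $\mathcal C(\theta)$ satisfying $\dim\theta\le\kappa rd$. Then Theorem 1 holds, with constants depending on $k$ and $\kappa$.*

The upper bound holds for both kinds of gradient estimate.

**Theorem 2** (Equal-angle steps attain the bound)**.** *Let Assumption 1 hold and $1\le\bar r\le R\le d$. Run Algorithm 1 with ordinary mini-batches or under Assumption 2. For every $w$, it returns $|\langle\hat w,w\rangle|\ge0.99$ with probability at least $0.9$. It uses at most $Cn_*(\bar r)$ samples. At most $Cn_*(\bar r)(\bar r/R)^p$ of them are processed at rank $R$, and the rest at rank one.*

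The proof is in Appendix D. The schedule satisfies $\sum_tr_t^p\le2Cn_*(\bar r)\bar r^{\,p}$, so it meets both budgets of Theorem 1 up to constants.

## 5 COMPUTE-OPTIMAL PRETRAINING

**Cost model.** We charge $rd$ for a sample processed at rank $r$. This is the usual FLOP count for the factorized layer, up to a constant. The matrix decompositions in Algorithm 1 cost $O(dr^2)$ per batch of at least $d$ samples, so they do not change the order. A learner *succeeds* if it has the accuracy and success probability stated in Theorem 2.

**Corollary 2** (Sample and compute laws)**.** *Under Assumptions 1–2, the least budgets that permit success at a fixed rank $r$ are*

$$\text{samples}\asymp\frac{d^{k-1}}{r^{k/2-1}},\qquad \text{compute}\asymp\frac{d^k}{r^{k/2-2}}.$$

*Among all adaptive schedules with ranks at most $R$, the least compute is*

$$\text{compute}\asymp\frac{d^k}{R^{(k/2-1)(1-1/p)}}.$$

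*Proof.* For fixed rank, apply both theorems with $\bar r=R=r$. A rank-$r$ step can imitate any step of lower rank.

For schedules, put $\bar r=R^{1-1/p}$. A learner with compute at most $nd$ uses at most $n$ samples and has $\sum_tr_t^p\le nR^{p-1}=n\bar r^{\,p}$. Theorem 1 forces $n>cn_*(\bar r)$. Since $(\bar r/R)^p=1/R$, Theorem 2 uses compute $O(d\,n_*(\bar r))$. □

Table 1: Order of the least compute when the rank is not capped.

| $k$ | Rank one | Dense | Best schedule | Attained by |
|---|---|---|---|---|
| 3 | $d^3$ | $d^{7/2}$ | $d^3$ | rank one |
| 4 | $d^4$ | $d^4$ | $d^4$ | any fixed rank |
| 5 | $d^5$ | $d^{9/2}$ | $d^{17/4}$ | dense warm-up, then rank one |
| 6 | $d^6$ | $d^5$ | $d^5$ | dense |
| 7 | $d^7$ | $d^{11/2}$ | $d^{16/3}$ | dense warm-up, then rank one |

**The effect of warm-up.** For even $k$, no schedule improves on the order of the best fixed rank. For odd $k\ge5$, scheduling saves a factor $R^{1/(k-1)}$. An optimal schedule processes a fraction of order $1/R$ of its samples at rank $R$, so its two phases have comparable cost.

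## 6 CONCLUSION

In the single-index model, rank controls how much each sample reveals about a feature that has not yet been found. The exchange rate is (2). No optimizer improves on it, and PLUM's equal-angle step attains it. Low rank can therefore save compute or waste it, depending on the feature.

The lower bound concerns one-pass training, Gaussian inputs, and networks that reach the input only through factorized layers. Data reuse, dense skip connections from the input, and normalization of the raw input are outside the model. For single-index data the bound also requires Assumption 2. We have not proved it for large non-Gaussian mini-batches with finite-precision gradients.

# APPENDIX

## A BACKGROUND ON GAUSSIAN POLYNOMIALS

### A.1 Notation

Throughout Appendices A–C, set

$$q=2\sqrt{\bar r}\in[2,2\sqrt d],\qquad J=4(k+1),\qquad n_*=n_*(\bar r).$$

Call a random variable $X\ge0$ *moderate* if $\|X\|_{L^{sq}}\le C_s$ for each fixed $s\ge1$, uniformly in $d$, $\bar r$, and the learner. Bounded sums and products of moderate variables are moderate. For a standard Gaussian vector $g$ and $B\succeq0$, we have $\|g^\top Bg\|_{L^s}\le C(\operatorname{tr}B+s\|B\|_2)$. In particular, $\chi_N^2/\max\{N,q\}$ is moderate.

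The Hermite tensor $\mathbf H_j(x)$ is the sum, over partial matchings of $j$ slots, of the tensor with $-I$ on each matched pair and $x$ in each remaining slot. For a unit vector $w$, a tensor $T$, and a polynomial $F$,

$$\langle w^{\otimes j},\mathbf H_j(x)\rangle=\mathrm{He}_j(\langle w,x\rangle),\qquad \mathbb E\langle T,\mathbf H_j(g)\rangle^2\le j!\|T\|_F^2,\qquad F(g)=\sum_i\frac{\mathbb E[\nabla^iF]}{i!}\mathbf H_i(g).$$

For a linear map $\mathcal A:(\mathbb R^d)^{\otimes l}\to\mathbb R^M$ that is symmetric in its inputs, $\|\mathcal A\|_2$ and $\|\mathcal A\|_F$ are its operator and Frobenius norms. We also use $\|\mathcal A\|_\circ=\sup_{|v|=1}\|\mathcal A(v\otimes\cdot)\|_F$.

### A.2 A moment bound

For a partition $\mathcal J$ of the indices of a tensor $T$, let $\|T\|_{\mathcal J}$ be the largest value obtained by contracting each block with a tensor of unit Frobenius norm. Theorem 1.3 of Adamczak & Wolff (2015, arXiv numbering) states that a real polynomial $f$ satisfies, for $s\ge2$,

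$$\|f(g)-\mathbb Ef(g)\|_{L^s}\le C_{\deg f}\sum_{i\ge1}\sum_{\mathcal J}s^{|\mathcal J|/2}\|\mathbb E\nabla^if(g)\|_{\mathcal J}.$$

Apply this to $f=\langle g',\mathcal A\mathbf H_l(g)\rangle$, where $g'$ is an independent Gaussian vector. The only nonzero expected derivative has order $l+1$, and it is a sum of index permutations of $\mathcal A$. Moreover, $\|f\|_{L^s}\ge c\sqrt s\,\big\||\mathcal A\mathbf H_l(g)|\big\|_{L^s}$. Hence

$$\big\||\mathcal A\mathbf H_l(g)|^2\big\|_{L^{sq}}\le C_s\sum_{\mathcal J}q^{|\mathcal J|-1}\|\mathcal A\|_{\mathcal J}^2,$$

where $\mathcal J$ partitions the $l$ inputs together with the output.

Suppose the output block contains $o$ inputs, so that $|\mathcal J|-1\le l-o$. If $o\le1$, use $\|\mathcal A\|_{\mathcal J}^2\le d^o\|\mathcal A\|_2^2$ and $q\le d$. If $o=2<l$ and all other blocks are singletons, use $\|\mathcal A\|_{\mathcal J}\le\|\mathcal A\|_\circ$. In all remaining cases, use $\|\mathcal A\|_{\mathcal J}\le\|\mathcal A\|_F$. For $0\le l\le J$, this gives

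$$\big\||\mathcal A\mathbf H_l(g)|^2\big\|_{L^{sq}}\le C_s\Big[q^{l-1}d\|\mathcal A\|_2^2+\mathbf 1_{l=2}\|\mathcal A\|_F^2+\mathbf 1_{l\ge3}\big(q^{l-2}\|\mathcal A\|_\circ^2+q^{l-3}\|\mathcal A\|_F^2\big)\Big]. \tag{6}$$

We will have no good bound on $\|\mathcal A\|_\circ$. The next lemma replaces it by a quadratic form, which can be controlled after summing over steps.

**Lemma 1** (Heavy directions)**.** *Let $\mathcal A$ have $i$ symmetric inputs, where $3\le i\le J$. Suppose $d\|\mathcal A\|_2^2\le q^{2-i}$ and $\|\mathcal A\|_F^2\le q^{4-i}$. Define $D\succeq0$ by $v^\top Dv=q^{i-4}\|\mathcal A(v\otimes\cdot)\|_F^2$. Then the following variable is moderate:*

$$\frac{|\mathcal A\mathbf H_i(g)|^2}{q\,(1+g^\top Dg)}.$$

*Proof.* Let $E$ be the span of the eigenvectors of $D$ with eigenvalue above $1/q$. Since $\operatorname{tr}D\le1$, we have $\dim E\le q$. Write $g=\xi+g'$ with $\xi\in E$ and $g'\in E^\perp$. Taking Hermite tensors within these two subspaces,

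$$\mathcal A\mathbf H_i(g)=\sum_{j=0}^i\binom ij\mathcal A^{(j)}\mathbf H_{i-j}(g'),\qquad \mathcal A^{(j)}=\mathcal A(\mathbf H_j(\xi)\otimes\cdot)\big|_{E^\perp}.$$

The variable $X=(1+|\xi|^2/q)^i$ is moderate. Because $\|I_E\|_F^2\le q$,

$$\|\mathbf H_j(\xi)\|_F^2\le CXq^j,\qquad \|\mathbf H_j(\xi)-\xi^{\otimes j}\|_F^2\le CXq^{j-1}.$$

Put $l=i-j$. The first estimate, together with $D\preceq I/q$ on $E^\perp$, gives

$$d\|\mathcal A^{(j)}\|_2^2\le CXq^{2-l},\qquad \|\mathcal A^{(j)}\|_F^2\le CXq^{4-l},\qquad \|\mathcal A^{(j)}\|_\circ^2\le CXq^{3-l}.$$

When $l=2$, we have $j=i-2\ge1$, and the second estimate gives

$$\|\mathcal A^{(j)}\|_F^2\le2|\xi|^{2(j-1)}q^{4-i}\,\xi^\top D\xi+CXq^{j-1}q^{4-i}\le CXq(1+\xi^\top D\xi).$$

Apply (6) conditionally on $\xi$. The conditional $L^{sq}$ norm of $|\mathcal A\mathbf H_i(g)|^2$ is at most $C_sXq(1+\xi^\top D\xi)$. The claim follows because $\xi^\top D\xi\le g^\top Dg$. □

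## B THE INFORMATION IN ONE LOW-RANK GRADIENT

### B.1 Normal form and proof of Corollary 1

A batch of size $b$ can be simulated by averaging $b$ identical queries of size one. We therefore take $b=1$.

Let $P$ be the projector onto $\mathrm{col}(U)$. By (1), each coordinate of the sample gradient lies in

$$\mathcal V=\big\{f_0(Px,y)+\langle(I-P)x,\,f_1(Px,y)\rangle\big\}\subset L^2(\mathsf P_0).$$

Let $\mathsf e=(\mathsf e_1,\dots,\mathsf e_M)$ be an orthonormal basis for the span of the centered coordinates. Then $M\le(1+\kappa)rd$. The answer in Assumption 2 is a known affine function of $\mathbb E_w\mathsf e+Z$, where $Z\sim N(0,I_M)$. We give the learner this vector.

By Assumption 1,

$$\frac{d\mathsf P_w}{d\mathsf P_0}=1+\sum_{j\ge k}\frac{\zeta_j(y)}{\sqrt{j!}}\langle w^{\otimes j},\mathbf H_j(x)\rangle\quad\text{in }L^2(\mathsf P_0),\qquad \Lambda:=\sum_{j\ge1}\lambda_j^2<\infty.$$

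Expand $w=Pw+(I-P)w$. Terms with two or more factors $(I-P)w$ are orthogonal to $\mathcal V$. We may therefore replace $w^{\otimes j}$ by $[(P+j(I-P))w]\otimes(Pw)^{\otimes(j-1)}$. It follows that

$$\mathbb E_w\mathsf e=\sum_{j=k}^J\mathcal B_j\big(w\otimes(Pw)^{\otimes(j-1)}\big)+\big(\langle\mathsf e_a,T_w\rangle\big)_{a\le M},\qquad \|\mathcal B_j\|_2\le j+1. \tag{7}$$

Here the linear maps $\mathcal B_j$ do not depend on $w$. The tail $T_w$ collects the degrees above $J$, so $|\langle T_w,T_{w'}\rangle|\le\Lambda|\langle w,w'\rangle|^J$.

The rest of the proof of Theorem 1 uses only (7) and the bound on $M$. For Corollary 1, take $\mathsf e$ to be an orthonormal basis for the partial derivatives of $U^{\otimes k}\mathcal C(\theta)$. The mini-batch gradient is a known function of the inner products $\langle\mathsf e_a,\mathcal T\rangle$, whose noise is exactly standard Gaussian. Each $\mathsf e_a$ is a sum of tensors with at most one slot outside $\mathrm{col}(U)$. Only $k+1$ terms in the expansion of $w^{\otimes k}$ contribute, so (7) holds with the single degree $j=k$ and no tail. Thus the same proof gives Corollary 1.

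### B.2 Quadratic approximation

Write $w=u/|u|$. For a query of rank $r$, define

$$\omega=\max\{1,r/\bar r\},\qquad \beta=\omega^p/n_*,\qquad S(u)=\beta^{-1/2}\,\mathbb E_w\mathsf e .$$

The learner observes $\sqrt\beta\,S(u)+Z$. Note that $r\le\omega q^2\le4d$. Let

$$\Omega=\big\{u:\big||u|^2-d\big|\le7\sqrt{qd}\big\}.$$

For large $d$, we have $d/2\le|u|^2\le2d$ on $\Omega$. The absolute constant $C_0$ below is fixed in Appendix C.3.

**Lemma 2** (Quadratic approximation)**.** *Let $\Pi$ be an orthogonal projector. Suppose $\Pi u_0=0$, $|u_0|^2\le C_0q$, and $0\preceq\Sigma\preceq2\Pi$. There are a vector $m$, a linear map $\mathcal K$ with $d\|\mathcal K\|_2^2\le C$, and a matrix $D=\Pi D\Pi\succeq0$ with $\operatorname{tr}D\le1$, such that*

$$\mathbf 1_\Omega(u)\,\frac{|S(u)-m-\mathcal K(uu^\top)|^2}{q\,(1+u^\top Du)}$$

*is moderate under $u\sim N(u_0,\Sigma)$.*

*Proof.* Put $F_j(u)=\beta^{-1/2}d^{-j/2}\mathcal B_j(u\otimes(Pu)^{\otimes(j-1)})$. By (7),

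$$S(u)=\sum_{j=k}^J\Big(\frac{\sqrt d}{|u|}\Big)^jF_j(u)+\beta^{-1/2}\big(\langle\mathsf e_a,T_w\rangle\big)_a .$$

Write $u=u_0+\tilde u$ with $\tilde u=\Sigma^{1/2}g=\Pi u$. Expand $F_j=\sum_iF_{j,i}$, where

$$F_{j,i}=\mathcal A_{j,i}(\Sigma^{1/2})^{\otimes i}\mathbf H_i(g),\qquad \mathcal A_{j,i}=\mathbb E\nabla^iF_j(u)/i! .$$

*Coefficients.* After $i$ differentiations, $l=j-i$ factors remain. At most one equals $u$, and the others equal $Pu$. By Isserlis' formula, their expected tensor product is a bounded sum of products of means and covariances. Each mean has squared norm at most $C_0q$. Each covariance is $P\Sigma P$ or $\Sigma P$, up to transposition, and has squared Frobenius norm at most $4r\le4\omega q^2$. The expectation therefore has squared norm at most $Cq^l\omega^{\lfloor l/2\rfloor}$. Using $q/d\le2/\omega$, we obtain

$$d\|\mathcal A_{j,i}\|_2^2\le Cq^{2-i}\Big(\frac qd\Big)^{j-k}\omega^{\lfloor(j-i)/2\rfloor-p}\le Cq^{2-i}\omega^{\lfloor(k-i)/2\rfloor-p}.$$

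The last exponent of $\omega$ is at most $1$ for $i=0$, at most $0$ for $i\ge1$, and at most $-1$ for $i\ge3$. Also, $\|\mathcal A_{j,i}\|_F^2\le M\|\mathcal A_{j,i}\|_2^2$ and $M\le C\omega q^2d$. Consequently,

$$\begin{aligned}|\mathcal A_{j,0}|^2&\le C,& d\|\mathcal A_{j,i}\|_2^2&\le Cq^{2-i}\quad(i\ge1),\\ \|\mathcal A_{j,2}\|_F^2&\le Cd,& \|\mathcal A_{j,i}\|_F^2&\le Cq^{4-i}\quad(i\ge3).\end{aligned} \tag{8}$$

Define $\mathcal K=\sum_j\mathcal A_{j,2}$ and $m=\sum_j\mathcal A_{j,0}-\mathcal K(u_0u_0^\top+\Sigma)$. Define $D$ by

$$v^\top Dv=c\sum_j\sum_{i\ge3}q^{i-4}\|\mathcal A_{j,i}(\Pi v\otimes\cdot)\|_F^2,$$

where the constant $c$ is small enough that (8) gives $\operatorname{tr}D\le1$. Then

$$\sum_jF_j(u)-m-\mathcal K(uu^\top)=\sum_j\sum_{i\notin\{0,2\}}F_{j,i}-2\mathcal K(u_0\otimes\tilde u).$$

*Polynomial remainder.* Let $X$ denote a moderate variable that may change between occurrences. By (8), both $|F_{j,1}|^2$ and $|\mathcal K(u_0\otimes\tilde u)|^2$ are at most $Cq|\tilde u|^2/d\le qX$. For $i\ge3$, apply Lemma 1 to a constant multiple of $\mathcal A_{j,i}(\Sigma^{1/2})^{\otimes i}$. The quadratic form in that lemma is at most $Cu^\top Du$, so $|F_{j,i}|^2\le qX(1+u^\top Du)$.

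*Normalization.* By (6) and (8), $|F_{j,2}|^2\le dX$. Hence $|F_j|^2\le X(d+q\,u^\top Du)$. On $\Omega$, we have $((\sqrt d/|u|)^j-1)^2\le Cq/d$. Replacing $(\sqrt d/|u|)^j$ by one therefore causes a squared error of at most $qX(1+u^\top Du)$.

*Tail.* Let $u'$ be an independent copy of $u$, and let $h\le C_sq$ be an even integer. Cauchy–Schwarz in the $h$-th tensor power of $L^2(\mathsf P_0)$ gives

$$\mathbb E\big[\mathbf 1_\Omega(u)\langle\mathsf e_a,T_w\rangle^h\big]\le\Big(\mathbb E\big[\mathbf 1_\Omega(u)\mathbf 1_\Omega(u')\langle T_w,T_{w'}\rangle^h\big]\Big)^{1/2}\le\Lambda^{h/2}\Big\|\frac{2\langle u,u'\rangle}d\Big\|_{L^{Jh}}^{Jh/2}.$$

Since $\langle u,u'\rangle=|u_0|^2+\langle\tilde u,\tilde u'\rangle$, its $L^{Jh}$ norm is at most $C_s\sqrt{qd}\le C_sd^{3/4}$. Thus $\mathbf 1_\Omega\langle\mathsf e_a,T_w\rangle^2$ has $L^{sq}$ norm at most $C_sd^{-J/4}=C_sd^{-k-1}$. As $M/\beta\le Cd^{k+1}$, the squared norm of the tail is moderate on $\Omega$. Adding the three contributions proves the lemma. □

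## C THE LOWER BOUND

### C.1 The posterior of a weakly spiked matrix

**Lemma 3** (Gaussian comparison)**.** *Let $\Pi$ be an orthogonal projector with $\Pi u_0=0$. Let $N$ be symmetric with $\|N\|_2\le1/4$, and let $0\le\alpha\le1/(8d)$. Let $\nu$ be the law on $u_0+\operatorname{range}\Pi$ with density proportional to*

$$\exp\big(-\tfrac12|u|^2+u^\top Nu-\tfrac\alpha2|u|^4\big).$$

*There is a matrix $0\preceq\Sigma\preceq2\Pi$ such that every $f\ge0$ satisfies*

$$(\mathbb E_\nu f)^2\le e^{1+|u_0|^2}\,\mathbb E_{N(u_0,\Sigma)}f^2 .$$

*Proof.* For $\varsigma\ge0$, define on the range of $\Pi$

$$\Sigma_\varsigma=\big[(1+2\alpha(\varsigma+|u_0|^2))I-2\Pi N\Pi\big]^{-1}\preceq2I .$$

By continuity, some $\varsigma\in[0,2d]$ satisfies $\operatorname{tr}\Sigma_\varsigma=\varsigma$. Take $\Sigma=\Sigma_\varsigma$. With $\tilde u=u-u_0$, the density of $\nu$ relative to $N(u_0,\Sigma)$ is

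$$\mathcal Z^{-1}\exp\big(2u_0^\top N\tilde u-\tfrac\alpha2(|\tilde u|^2-\varsigma)^2\big).$$

Jensen's inequality gives $\mathcal Z\ge\exp(-\alpha\operatorname{tr}\Sigma^2)\ge e^{-1/2}$. The second moment of the density is therefore at most $e\exp(8u_0^\top N\Sigma Nu_0)\le e^{1+|u_0|^2}$. Cauchy–Schwarz completes the proof. □

### C.2 Simulating the training run

Condition on the learner's internal randomness, and pad the run to $n$ steps with dummy rank-one queries. Let $u\sim N(0,I_d)$. Set $\tau=2c$, where $c$ is the constant of Theorem 1, to be chosen last. The budgets give $\sum_t\omega_t^p\le2n$, and each step has $\beta_t\le d^{p-k+1}\le1/d$. For large $d$, the weights $\gamma_t=\beta_t/\tau$ therefore satisfy

$$\sum_t\gamma_t\le1,\qquad \gamma_t\le1/q .$$

Put $\epsilon=1/400$ and introduce the auxiliary observation

$$\mathsf Y(\alpha)=\alpha\,uu^\top+\mathsf W(\alpha),\qquad 0\le\alpha\le\epsilon/d,$$

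where the entries of $\mathsf W$ are independent Brownian motions. Start from $\alpha_0=0$, $B_0=0$, and $\Pi_0=I$. The history $\mathcal H_t$ contains the first $t$ answers, the path $\mathsf Y$ up to time $\alpha_t$, and the *disclosed component* $(I-\Pi_t)u$. The learner sees only the answers. Its next query determines $S_t$ and $\gamma_t$, and step $t$ has three parts.

**Decompose.** Put $u_0=(I-\Pi_{t-1})u$, and let $N$ be the symmetric part of $\mathsf Y(\alpha_{t-1})$. Call the step *regular* if $\|N\|_2\le1/4$ and $|u_0|^2\le C_0q$. At a regular step, obtain $\Sigma$ from Lemma 3 with $\Pi=\Pi_{t-1}$ and $\alpha=\alpha_{t-1}$. Then obtain $(m_t,\mathcal K_t,D_t)$ from Lemma 2. At other steps, set these three objects to zero. They are determined by $\mathcal H_{t-1}$. Let

$$E_t=S_t(u)-m_t-\mathcal K_t(uu^\top).$$

**Answer.** Set $\alpha_t=\alpha_{t-1}+\epsilon\gamma_t/d$ and $L_t=\sqrt{\tau d/\epsilon}\,\mathcal K_t$. For small $\tau$, we have $\|L_t\|_2^2\le1/2$. With a fresh standard Gaussian vector $Z_t$ and a switch $\iota_t\in\{0,1\}$, return

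$$O_t=\sqrt{\beta_t}\,m_t+L_t\frac{\mathsf Y(\alpha_t)-\mathsf Y(\alpha_{t-1})}{\sqrt{\alpha_t-\alpha_{t-1}}}+(I-L_tL_t^\top)^{1/2}Z_t+\iota_t\sqrt{\beta_t}\,E_t .$$

**Disclose.** Set $B_t=B_{t-1}+\gamma_tD_t$. Obtain $\Pi_t$ by removing from the range of $\Pi_{t-1}$ all eigenspaces of $\Pi_{t-1}B_t\Pi_{t-1}$ with eigenvalue above $1/q$.

Let $\mathbb P$ be the law with all $\iota_t=1$, and let $\mathbb Q$ be the law with all $\iota_t=0$. The length of each Brownian increment is chosen before that increment is seen. Under $\mathbb P$, the answer is therefore $\sqrt{\beta_t}S_t(u)$ plus fresh standard Gaussian noise. Thus $\mathbb P$ describes the true training run.

Under $\mathbb Q$, the history depends on $u$ only through $\mathsf Y$ and the disclosures. The likelihood of the path up to time $\alpha$ is proportional to $\exp(u^\top\mathsf Y(\alpha)u-\frac\alpha2|u|^4)$. Each disclosure restricts $u$ to an affine subspace whose direction is determined by the past. Hence, under $\mathbb Q$, the conditional law of $u$ given $\mathcal H_{t-1}$ is the measure $\nu$ of Lemma 3.

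Since $D_t=\Pi_{t-1}D_t\Pi_{t-1}$, induction shows that $B_t$ commutes with $\Pi_t$. A removed direction remains an eigenvector of all later $B_t$, with a fixed eigenvalue in $(1/q,2/q]$. On every run,

$$\operatorname{tr}B_n\le1,\qquad \|B_n\|_2\le2/q,\qquad \operatorname{rank}(I-\Pi_n)\le q. \tag{9}$$

### C.3 Proof of Theorem 1

**Step 1: The simulated run remains regular and does not learn.** The standard $\chi^2$ tail bound gives $\mathbb Q(u\notin\Omega)\le2e^{-10q}$. Lévy's maximal inequality and the Gaussian operator-norm bound give

$$\mathbb Q\Big(\sup_{\alpha\le\epsilon/d}\|\mathsf W(\alpha)\|_2>4\sqrt\epsilon\Big)\le2e^{-2d}.$$

Outside these two events, $\sup_\alpha\|\mathsf Y(\alpha)\|_2\le2\epsilon+4\sqrt\epsilon<1/4$.

Next consider

$$V=\frac{|(I-\Pi_n)u|^2+\langle\hat w,u\rangle^2}{q}+u^\top B_nu .$$

Condition on the whole path $\mathsf Y$ and on all the $Z_t$, and suppose $\|\mathsf Y(\epsilon/d)\|_2\le1/4$. Lemma 3, with $\Pi=I$ and $u_0=0$, compares the conditional law of $u$ with that of $\Sigma^{1/2}g$, where $\Sigma\preceq2I$. Under this conditioning, the run is a deterministic procedure that makes at most $q$ adaptive linear queries to $u$. Count $\langle\hat w,u\rangle$ as one more query.

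Suppose first that $u=\Sigma^{1/2}g$. Each query is then a linear query to $g$. After successive orthogonalization, the answers are independent standard Gaussians. Let $\xi$ be the projection of $g$ onto the queried directions. Then $|\xi|^2$ is stochastically dominated by $\chi^2_{\lfloor q\rfloor+1}$. Given the answers, $B_n$ is fixed and $g'=g-\xi$ is standard Gaussian on the complementary subspace. By (9),

$$V\le\frac{12|\xi|^2}{q}+2g'^\top\Sigma^{1/2}B_n\Sigma^{1/2}g',$$

so $\|V\|_{L^q}$ is bounded by an absolute constant. This bound holds for any query rule satisfying (9), and in particular does not depend on $C_0$.

By Markov's inequality and Lemma 3, we can now fix an absolute constant $C_0$ such that

$$\mathbb Q\big(V>C_0,\ \|\mathsf Y(\epsilon/d)\|_2\le1/4\big)\le e^{-10q}.$$

The norm of the disclosed component is nondecreasing in $t$. Outside the three exceptional events, every step is therefore regular, and

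$$u\in\Omega,\qquad u^\top B_nu\le C_0,\qquad \langle\hat w,w\rangle^2\le2C_0q/d. \tag{10}$$

**Step 2: The omitted signal is small.** At a regular step, let $X_t$ be the variable in Lemma 2. For a constant $C_1$, put

$$f_t=X_t\,(1+u^\top D_tu)\,\mathbf 1\{X_t>C_1\}.$$

Set $f_t=0$ at other steps. Under $N(u_0,\Sigma)$, both $X_t$ and $u^\top D_tu$ have bounded $L^8$ norms, and $X_t>C_1$ has probability at most $(C/C_1)^q$. Hölder's inequality and Lemma 3 give

$$\mathbb E_{\mathbb Q}[f_t\mid\mathcal H_{t-1}]\le Ce^{C_0q/2}(C/C_1)^{q/4}\le e^{-10q}$$

once $C_1$ is large. The weights $\gamma_t$ are predictable and sum to at most one. Markov's inequality therefore gives $\mathbb Q(\sum_t\gamma_tf_t>1)\le e^{-10q}$.

Outside this event and those of Step 1, (10) yields

$$\sum_t\beta_t|E_t|^2\le\tau q\Big[C_1(1+u^\top B_nu)+\sum_t\gamma_tf_t\Big]\le\tau q\,[C_1(1+C_0)+1].$$

Choose $\tau$ so that the right side is at most $q/2$. For large $d$, the event

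$$\mathcal G=\Big\{\sum_t\beta_t|E_t|^2\le q/2,\quad \langle\hat w,w\rangle^2\le2C_0q/d\Big\}$$

then satisfies $\mathbb Q(\mathcal G^c)\le6e^{-10q}$.

**Step 3: Return to the true run.** Let $\mathbb P'$ be the law obtained with

$$\iota_t=\mathbf 1\Big\{\sum_{s\le t}\beta_s|E_s|^2\le q/2\Big\}.$$

As laws of $(u,\mathsf Y,O_1,\dots,O_n)$, the measures $\mathbb P$ and $\mathbb P'$ agree on $\mathcal G$. The Gaussian shift formula gives

$$\frac{d\mathbb P'}{d\mathbb Q}=\exp\sum_t\Big(\langle\delta_t,Z_t\rangle-\tfrac12|\delta_t|^2\Big),\qquad \delta_t=\iota_t\sqrt{\beta_t}\,(I-L_tL_t^\top)^{-1/2}E_t .$$

Each $\delta_t$ is determined by $u$, $\mathsf Y$, and the earlier answers, and $\sum_t|\delta_t|^2\le q$ always. The density therefore has second moment at most $e^q$ under $\mathbb Q$. By Cauchy–Schwarz and $q\ge2$,

$$\mathbb P(\mathcal G^c)=\mathbb P'(\mathcal G^c)\le(6e^{-9q})^{1/2}\le e^{-4q}.$$

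Substituting $q=2\sqrt{\bar r}$ proves Theorem 1. □

## D LEARNING WITH EQUAL-ANGLE STEPS

### D.1 The gradient and its noise

We have $\mathbb E_w[\psi(y)\mathbf H_j(x)]=0$ for $1\le j<k$, while $\mathbb E_w[\psi(y)\mathbf H_k(x)]=\mu w^{\otimes k}$. Let $f=\langle T,\mathbf H_{k-1}\rangle$. The Hermite recurrence gives $xf(x)=\mathbf H_k(x)[T]+\nabla f(x)$. The last term has Hermite degree $k-2\ge1$, so

$$\mathbb E_w[\psi(y)f(x)\,x]=\mu\langle T,w^{\otimes(k-1)}\rangle\,w. \tag{11}$$

Applying (11) to the coordinates of $\nabla\varphi_k(U^\top x)$ gives the mean in (4). Also, $\mathbb E\varphi_j^2\le j!\,r^{j/2}$, so $\sigma^2=k\,\mathbb E\varphi_k^2/r\le Cr^{k/2-1}$.

Put $\phi=\psi(y)\nabla\varphi_k(U^\top x)/\sigma$. Since $\psi^2=1$, we have $\mathbb E\phi\phi^\top=I_r$. Hypercontractivity gives $\mathbb E|\phi|^4\le Cr^2$. Write $w_\perp=(I-UU^\top)w=|w_\perp|v_\perp$, where $v_\perp$ is a unit vector orthogonal to $U$. The part of $x$ orthogonal to $U$ and $v_\perp$ is independent of $(U^\top x,\langle v_\perp,x\rangle,y)$. For an ordinary mini-batch, the matrix $G=-\sqrt b\,(I-UU^\top)\widehat G$ can therefore be written as

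$$G=v_\perp h^\top+Z\widehat C^{1/2},\qquad h=\vartheta|w_\perp|\,a+\varepsilon,\qquad \vartheta=\frac{\sqrt b\,k\mu}{\sigma}|a|^{k-2}. \tag{12}$$

Here $\mathbb E|\varepsilon|^2\le r$ and $\widehat C=b^{-1}\sum_i\phi_i\phi_i^\top$. The columns of $Z$ are independent standard Gaussians in the remaining $d-r-1$ dimensions. Under Assumption 2, (12) holds with $\widehat C=I$.

We have $\mathbb E\|\widehat C-I\|_F^2\le Cr^2/b$ and $r\le c_0d$. Standard Gaussian singular-value bounds then show that

$$\tfrac d4I\preceq\mathcal W:=\widehat C^{1/2}Z^\top Z\widehat C^{1/2}\preceq4dI \tag{13}$$

fails with probability at most $Cr^2/b+e^{-cd}$.

### D.2 Doubling the overlap

**Lemma 4** (One equal-angle step)**.** *Fix $K_0\ge1$, put $\bar\rho=1/(8K_0+12)$, and let $K$ be sufficiently large. Suppose that $\rho\le\min\{|a|,\bar\rho\}$ and $b\ge Kd\,r^{k/2-1}\rho^{-2(k-2)}$. Suppose also that (13) holds and $|\varepsilon|\le K_0\rho\sqrt d$. Then step (5) produces an overlap $a_+$ with $|a_+|\ge2\rho$. For odd $k$, assume $r=1$ and $a>0$; in that case $a_+>0$ as well.*

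*Proof.* Let $\Gamma=(G^\top G)^{-1/2}=(hh^\top+\mathcal W)^{-1/2}$. By (13),

$$(|h|+2\sqrt d)^{-1}I\preceq\Gamma\preceq2d^{-1/2}I .$$

The new basis $(U+G\Gamma)/\sqrt2$ is orthonormal, and

$$\sqrt2\,a_+=\big(I+\vartheta|w_\perp|^2\Gamma\big)a+|w_\perp|\,\Gamma\varepsilon .$$

The second term has norm at most $2K_0\rho$. Put $s=\vartheta|w_\perp||a|$. Since $\Gamma\succ0$ and $|\varepsilon|\le\sqrt d$, the first term has norm at least

$$\max\Big\{|a|,\ \frac{|w_\perp|\,s}{s+3\sqrt d}\Big\}.$$

If $|a|\ge1/2$, this is at least $(2K_0+3)\rho$. Otherwise $|w_\perp|\ge1/2$ and $s\ge c\sqrt{Kd}\,\rho$. The maximum is then at least $\frac14\min\{1,c\sqrt K\rho/3\}$, which is again at least $(2K_0+3)\rho$ for large $K$.

Thus $|a_+|\ge3\rho/\sqrt2\ge2\rho$. When $r=1$, the first term has the sign of $a$ and dominates the second. □

Choose $c_1\le1$ so that a uniform frame of rank $r$ has overlap at least $c_1\sqrt{r/d}$ with probability $0.99$. Consider Align started with $|a|\ge\rho_0\ge c_1\sqrt{r/d}$, and let $\rho_t=2^t\rho_0$.

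The condition on $\varepsilon$ fails in round $t$ with probability at most $4^{-t}/(c_1K_0)^2$. Since $k\ge4$ or $r=1$, condition (13) fails with probability at most $C\rho_t^2/K+e^{-cd}$. There are $O(\log d)$ rounds. Choosing $K_0$ and then $K$ large makes the total failure probability at most $0.01$. Outside this event, Align ends with $|a|\ge\bar\rho$. Its batch sizes decrease geometrically, so their sum is at most

$$Cd\,r^{k/2-1}\rho_0^{-2(k-2)}. \tag{14}$$

### D.3 Proof of Theorem 2

**Even $k$.** Here $p=k/2-1$. With probability at least $0.98$, line 1 gives $|a|\ge\bar\rho$. By (14), it uses at most $Cd^{k-1}/R^p=Cn_*(\bar r)(\bar r/R)^p$ samples.

In line 2, $\mathbb E|Q^\top w|^2\le R/(d-R)$. For small $c_0$, we therefore have $|Q^\top w|\le\bar\rho/2$ with probability $0.99$. The new basis then satisfies $\bar\rho/3\le|a|\le0.8$, and so $|w_\perp|\ge0.6$.

In line 3, (12) and (13) give $\|G-\vartheta w_\perp a^\top\|_2\le3\sqrt d$ with probability $0.99$. The rank-one term has norm at least $c\sqrt{Kd}$. For large $K$, the top left singular vector lies within distance $0.1$ of $\pm v_\perp$. Hence $|\langle v,w\rangle|\ge1/2$. Because $R\le d$, this batch has size at most $Cd^{k-1}/R^p$.

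**Odd $k$.** Here $p=(k-1)/2$. By (11), the vector averaged in line 2 has mean $\mu|V^\top w|^{k-1}w$. By hypercontractivity, its second moment in any unit direction is at most $CR^p$, under both $\mathsf P_w$ and $\mathsf P_0$. Multiply the estimate by $\sqrt{b/R^p}$. With probability at least $0.98$, the result has the form $sw+\varepsilon'$, where

$$s\ge c\sqrt K\,\bar r^{1/4},\qquad |\langle\varepsilon',w\rangle|\le C,\qquad |\varepsilon'|\le C\sqrt d,$$

and $c,C$ do not depend on $K$. For large $K$ and $d$,

$$\langle v,w\rangle\ge\frac{s-C}{s+C\sqrt d}\ge\frac{\bar r^{1/4}}{\sqrt d}.$$

This batch has size $O(n_*(\bar r)(\bar r/R)^p)$. By (14), line 3 uses at most $Cn_*(\bar r)$ samples at rank one. It reaches $\langle v,w\rangle\ge\bar\rho$ with probability $0.99$.

**Final step.** In both cases $|\langle v,w\rangle|\ge\bar\rho$. By (11), the mean of the last gradient is a multiple of $w$ whose norm is bounded below by a constant. Its mean squared error is at most $Cd/b\le C/K$. For large $K$, its normalization satisfies $|\langle\hat w,w\rangle|\ge0.99$ with probability $0.99$. This step uses $O(d)$ samples at rank one. The failure probabilities sum to less than $0.1$, which proves Theorem 2. □
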